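# On the Optimal Length of Consistent Output Codes for Multiclass Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code turns a multiclass problem into binary problems that are solved separately. Ramaswamy et al. (2014) gave a column space condition under which such a reduction is consistent for a loss matrix $\mathbf L$, and showed that $\operatorname{rank}(\mathbf L)$ binary problems suffice. We determine exactly how many are needed, for every $\mathbf L$. The answer is a minimum over partitions of the decision boundaries of $\mathbf L$, and it can be half the rank. The optimal code works with every strictly proper composite binary surrogate, and it has a regret transfer bound when the surrogate is strongly proper. The matching lower bound allows arbitrary class-dependent relabeling and reweighting, arbitrary binary surrogates and arbitrary decoding. It rests on a blockwise column space condition that is necessary and sufficient for calibration at almost every label distribution. This condition also covers ternary codes, for which we show that deciding calibration at every distribution is coNP-hard.

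**Keywords:** Multiclass learning, output codes, consistency, proper composite losses, regret bounds, Dilworth truncation.

## 1. Introduction

Output codes allow a multiclass problem to be solved with binary learning algorithms (Dietterich and Bakiri, 1995; Allwein et al., 2000). Each column of the code says how the examples of each class enter one binary problem. A real-valued function is fitted to each of these problems, and a decoder combines the fitted values into a prediction. The cost of the method is governed by the number of columns, which we call the *length* of the code.

Ramaswamy et al. (2014) studied when this method is consistent for a general loss matrix $\mathbf L$. Their Theorem 6 shows that a $\{\pm1\}$-valued code works if its columns, together with the all-ones vector, span the columns of $\mathbf L$. Their Theorem 8 uses fractional labels to obtain a code of length at most $\operatorname{rank}(\mathbf L)$. Both results are sufficient conditions, and both require every example to enter every binary problem with full weight. They therefore exclude codes with zero entries.

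This leaves two questions: which codes are consistent for a given loss, and how short can a consistent code be? We study them for codes in which both the label and the weight of an example may depend on its class. Binary, ternary and probabilistic codes are special cases. A column of such a code reveals a ratio of two linear functions of the label distribution. We show that the columns fall into blocks, each of which generically reveals a space of linear functions up to a common positive factor. Every decision boundary of the loss must then be handled within a single block.

### 1.1. Related Work

The rank bound can be sharpened to the affine dimension of the columns of $\mathbf L$ (Ramaswamy and Agarwal, 2016). Agarwal and Agarwal (2015) showed that this is essentially optimal for methods that estimate linear properties of the label distribution. Our statements about probabilistic codes are a form of their result. Their lower bound does not apply to ratios, and our codes go below it. Output code analyses have also been applied to the F-measure, including a regret bound (Zhang et al., 2020), and to learning to defer (Verma and Nalisnick, 2022).

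James and Hastie (1998) and Kumoi (2026) characterize the binary codes that are consistent for the 0-1 loss under the sum and product decoders, respectively. We allow any loss and any decoder. Khurana et al. (2025) characterize calibration of differentiable, strongly convex surrogates by a condition on all their level sets. That result does not cover codes with zero entries or determine an optimal length.

The convex calibration dimension (Ramaswamy and Agarwal, 2016; see Zhang, 2026, for recent bounds) counts the outputs of an arbitrary convex surrogate, which need not split into binary problems. For example, Ramaswamy et al. (2018) handle abstention with $\lceil\log_2 n\rceil$ jointly trained outputs. Our lower bound concerns separate binary problems, and it does not assume convexity.

Our main geometric tool goes back to Lovász (1977), who computed the dimension spanned by the intersections of a family of subspaces with a generic hyperplane. His formula is a minimum over partitions, known as the Dilworth truncation; see Raz and Wigderson (2019). Lemmas 5 and 6 are a version of this theory, for which we include short proofs. Importance weights in output code reductions were used by Langford and Beygelzimer (2005).

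### 1.2. Our Contributions

- We give an exact formula for the smallest length of a calibrated output code, for every loss matrix (Theorem 10). This is our main result. For example, $n$-class classification with abstention cost below $1/2$ needs exactly $\lceil n/2\rceil$ binary problems, whereas the best probabilistic code needs $n-1$.
- We give a sufficient condition for calibration that covers all the codes shown by Ramaswamy et al. (2014) to be consistent with strictly proper composite surrogates. It comes with a regret transfer bound, which they proposed as future work (Theorem 4).
- We characterize the codes that are calibrated at almost every label distribution (Theorem 7). For binary and probabilistic codes, this characterizes calibration everywhere (Corollary 8).
- We show that, unless $\mathrm P=\mathrm{NP}$, there is no efficient test for calibration of ternary codes everywhere, and no efficiently computable formula for the optimal length (Theorems 9 and 12).

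**Organization.** Section 2 fixes notation. Section 3 studies a given code, and Section 4 determines the optimal length. Section 5 lists open questions. Supporting proofs are in the appendices.

## 2. Preliminaries and Background

**Setup.** The labels are $[n]$ and the predictions are $[k]$. The loss matrix $\mathbf L\in\mathbb R_+^{n\times k}$ has columns $\ell_1,\dots,\ell_k$, which we may assume distinct. We write $e$ for the all-ones vector and $e_y$ for the unit vectors. Inequalities between vectors are coordinatewise.

Let $\Delta$ be the probability simplex in $\mathbb R^n$ and $\Delta^\circ$ its set of strictly positive points. Interiors and null sets in $\Delta$ are taken relative to its affine hull. The *risk* of $t$ at $p\in\Delta$ is $\ell_t\cdot p$, and its *regret* is
$$\operatorname{reg}(p,t)=\ell_t\cdot p-\min_s\ell_s\cdot p .$$
Predictions with zero regret are *optimal*.

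**Surrogates and Calibration.** For a nonnegative surrogate $\psi(y,u)$, put $L_\psi(p,u)=\sum_yp_y\psi(y,u)$, with $0\cdot\infty=0$. The pair $(\psi,\mathrm{decode})$ is *calibrated at $p$* if
$$\inf_{u:\ \operatorname{reg}(p,\mathrm{decode}(u))>0}L_\psi(p,u)>\inf_uL_\psi(p,u).$$
Equivalently, the right side is finite and every minimizing sequence is eventually decoded to optimal predictions.

We call $\psi$ *calibrated* if one decoder achieves this at every $p$, and *almost calibrated* if one decoder achieves it outside a Lebesgue null set. Calibration is equivalent to consistency: for every data distribution $D$, convergence of the expected surrogate loss $\mathrm{er}_D^\psi$ to its infimum $\mathrm{er}_D^{\psi,*}$ forces convergence of the expected target loss $\mathrm{er}_D^\ell$ to $\mathrm{er}_D^{\ell,*}$ (Tewari and Bartlett, 2007; Ramaswamy et al., 2014, Theorem 1).

**Binary Surrogates.** A binary surrogate is any pair of functions $\phi_1,\phi_{-1}:\mathcal V\to[0,\infty]$. Its risk is $R(\eta,v)=\eta\phi_1(v)+(1-\eta)\phi_{-1}(v)$. It is *strictly proper composite* if there is an increasing bijection $\lambda:[0,1]\to\mathcal V$ such that $\lambda(\eta)$ uniquely minimizes $R(\eta,\cdot)$ for every $\eta$ (Reid and Williamson, 2010). It is *$\kappa$-strongly proper* if in addition
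$$R(\eta,v)-R(\eta,\lambda(\eta))\ge\tfrac\kappa2\big(\lambda^{-1}(v)-\eta\big)^2 .$$
The logistic, exponential and least-squares losses are strongly proper (Agarwal, 2014).

**Lemma 1** *For a strictly proper composite surrogate, $\lambda^{-1}(v)\to\eta$ along every minimizing sequence of $R(\eta,\cdot)$.*

**Output Codes.** A *code* of length $d$ consists of columns $(a_j,b_j)\in\mathbb R_+^n\times\mathbb R_+^n$ for $j\in[d]$. In problem $j$, an example of class $y$ is positive with weight $a_{yj}$ and negative with weight $b_{yj}$. The *mass vector* of the column is $m_j=a_j+b_j$, which we assume nonzero. The code-based surrogate is
$$\psi(y,u)=\sum_{j=1}^d\big(a_{yj}\phi_1(u_j)+b_{yj}\phi_{-1}(u_j)\big).$$
It is convex whenever the binary surrogate is, and its risk is
$$L_\psi(p,u)=\sum_{j:\ m_j\cdot p>0}(m_j\cdot p)\,R(\eta_j(p),u_j),\qquad \eta_j(p)=\frac{a_j\cdot p}{m_j\cdot p}.\tag{1}$$
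Rescaling a column does not affect calibration, so we assume $m_j\le e$. We call a code (almost) calibrated if its surrogate is.

A *ternary* code comes from a matrix $\mathbf M\in\{-1,0,1\}^{n\times d}$, with $a_j$ and $b_j$ indicating the entries $+1$ and $-1$ of column $j$. It is *binary* if $\mathbf M$ has no zeros. A *probabilistic* code comes from a matrix $\mathbf M\in[0,1]^{n\times d}$ with columns $a_j$, and has $b_j=e-a_j$. Thus binary and probabilistic codes have $m_j=e$ for all $j$.

**Decision Boundaries.** Let $Q_t$ be the set of $p\in\Delta$ at which $t$ is optimal. Call $t$ *essential* if $Q_t$ has nonempty interior. The essential regions cover $\Delta$, since they are closed and the others are nowhere dense. In the interior of $Q_t$, the prediction $t$ is the only optimal one, because the columns are distinct. We assume there are at least two essential predictions, as otherwise nothing needs to be learned.

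Two essential predictions are *neighbors* if they are the only optimal essential predictions at some point of $\Delta^\circ$. This defines a graph $G$. The set of *boundary vectors* is
$$\mathcal W=\{\ell_s-\ell_t:\ s<t\text{ are neighbors}\}.$$
Each is nonzero and orthogonal to a point of $\Delta^\circ$, so each has entries of both signs.

**Lemma 2** *The graph $G$ is connected. Moreover, there is a constant $K=K(\mathbf L)$ such that for all $p\in\Delta$, $\varepsilon\ge0$ and essential $t$,*
$$(\ell_t-\ell_s)\cdot p\le\varepsilon\ \text{ for all neighbors $s$ of $t$}\quad\Longrightarrow\quad\operatorname{reg}(p,t)\le K\varepsilon .$$

Lemmas 1 and 2 are elementary and are proved in Appendix A.

## 3. Consistency of a Given Output Code

### 3.1. Decoding from the Decision Boundaries

Our codes need not reveal the risks of the predictions, so we cannot decode by minimizing an estimated risk. Suppose instead that for each $w\in\mathcal W$ we have a number $\hat w$ whose sign estimates that of $w\cdot p$. For each edge $s<t$ of $G$, with $w=\ell_s-\ell_t$, direct it from $s$ to $t$ if $\hat w>0$, and from $t$ to $s$ otherwise.

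The *graph decoder* returns the smallest vertex belonging to a strongly connected component with no outgoing edge. This adapts the top cycle rule of voting theory (Smith, 1973).

**Lemma 3** *Let $p\in\Delta$ and $\varepsilon\ge0$. Suppose that $|w\cdot p|\le\varepsilon$ for every $w\in\mathcal W$ with $\hat w\,(w\cdot p)\le0$. Then the output $t$ of the graph decoder satisfies $\operatorname{reg}(p,t)\le(K+k-1)\varepsilon$.*

**Proof** An edge whose endpoints differ in risk by more than $\varepsilon$ points to the better endpoint. Starting at $t$, move to a neighbor whose risk is smaller by more than $\varepsilon$ for as long as one exists. This follows a directed path and ends at some $t'$ with $\operatorname{reg}(p,t')\le K\varepsilon$, by Lemma 2.

The component of $t$ has no outgoing edge, so a directed path with at most $k-1$ edges leads from $t'$ back to $t$. Each of its edges raises the risk by at most $\varepsilon$. ∎

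**Theorem 4** *Suppose that for each $w\in\mathcal W$ there is a nonempty set $J_w$ of columns with a common mass vector $m_w$ such that*
$$w=\sum_{j\in J_w}\beta_{wj}a_j+\gamma_wm_w$$
*for some real coefficients. Use the graph decoder with $\hat w=\sum_{j\in J_w}\beta_{wj}\lambda^{-1}(u_j)+\gamma_w$. Then the code is calibrated with every strictly proper composite surrogate. If the surrogate is $\kappa$-strongly proper, then for every $D$ and every measurable $f$ with values in $\mathcal V^d$,*
$$\mathrm{er}_D^\ell[\mathrm{decode}\circ f]-\mathrm{er}_D^{\ell,*}\le(K+k-1)\,\bar\beta\,\sqrt{\tfrac2\kappa\big(\mathrm{er}_D^\psi[f]-\mathrm{er}_D^{\psi,*}\big)},\tag{2}$$
*where $\bar\beta=\max_w\|\beta_w\|_2$.*

**Proof** Fix $p$ and $u$. Put $\delta_j=(m_j\cdot p)\lambda^{-1}(u_j)-a_j\cdot p$, which is zero when $m_j\cdot p=0$. Then
$$(m_w\cdot p)\,\hat w-w\cdot p=\sum_{j\in J_w}\beta_{wj}\delta_j .$$
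If $\hat w\,(w\cdot p)\le0$, the left side has absolute value at least $|w\cdot p|$. Lemma 3 therefore gives
$$\operatorname{reg}(p,\mathrm{decode}(u))\le(K+k-1)\,\bar\beta\,\|\delta\|_2 .$$
By (1) and Lemma 1, $\delta\to0$ along every minimizing sequence. The regret at $p$ takes finitely many values, so it is eventually zero.

For a $\kappa$-strongly proper surrogate, (1) and $m_j\cdot p\le1$ give
$$L_\psi(p,u)-\inf_{u'}L_\psi(p,u')\ge\tfrac\kappa2\|\delta\|_2^2 .$$
Taking expectations over instances and applying Jensen's inequality yields (2). ∎

The case $m_w=e$ covers the codes of Theorems 2, 6 and 8 of Ramaswamy et al. (2014). The case $w=e_t-e_s$, $m_w=e_s+e_t$ covers the all-pairs code of their Theorem 4.

### 3.2. A Necessary and Sufficient Condition

Columns with different mass vectors can also cooperate, and a lower bound must account for this. Define
$$h_j(p)=(b_j\cdot p)a_j-(a_j\cdot p)b_j,\qquad h_{ij}(p)=(m_j\cdot p)m_i-(m_i\cdot p)m_j,$$
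$$g_j(p)=\frac{m_j}{m_j\cdot p},\qquad H(p)=\operatorname{span}\{h_j(p):j\in[d]\}.$$
The vectors $h_j(p)$ and $h_{ij}(p)$ are linear in $p$ and orthogonal to $p$. On $\Delta^\circ$ they are positive multiples of the gradients of $\eta_j$ and of $(m_i\cdot p)/(m_j\cdot p)$, respectively.

Call $p\in\Delta^\circ$ *regular* if every subfamily of the $h_j$ and $h_{ij}$ has at $p$ the largest rank that it has anywhere in $\mathbb R^n$. The other points of $\Delta^\circ$ lie in the zero set of a nonzero homogeneous polynomial, so almost every point is regular.

Columns $i$ and $j$ are *linked* if $h_{ij}(p)\in H(p)$ at a regular point $p$. This is an equality of two ranks, so the choice of regular point does not matter. It is equivalent to $g_i(p)-g_j(p)\in H(p)$, so it is an equivalence relation. We call its classes *blocks*. For any set $C$ of columns, let
$$V_C=\operatorname{span}\{a_j,b_j:j\in C\}.$$
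The blocks and their spaces can be found by linear algebra at a single random point.

The next two lemmas are proved in Appendix B. The first allows vectors with negative entries, with $m_j,h_j,g_j,V_T$ defined by the same formulas.

**Lemma 5** *Let $E$ be a subspace of $\mathbb R^n$, and let $a_j,b_j\in E$ for $j$ in a finite set $T$. Suppose that $(h_j(q))_{j\in T}$ is linearly dependent for every $q\in E$. Suppose also that at some $p\in E$ this family is minimally dependent and all $m_j\cdot p$ are nonzero. Then*
$$g_i(p)-g_j(p)\in\operatorname{span}\{h_l(p):l\in T\}\quad\text{for all }i,j\in T,$$
*and $\dim V_T\le|T|$.*

**Lemma 6** *At a regular point $p$, the vectors $h_j(p)$ with $j$ in a block $C$ span $V_C\cap p^\perp$. Moreover,*
$$\sum_{\text{blocks }C}(\dim V_C-1)=\dim H(p)\le d .$$

**Theorem 7** *A code used with a strictly proper composite surrogate is almost calibrated if and only if every boundary vector lies in $V_C$ for some block $C$. This condition is necessary for arbitrary binary surrogates, which may differ between columns.*

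**Proof** *Necessity.* Suppose the code is almost calibrated, but some boundary vector $w=\ell_s-\ell_t$, with $s,t$ neighbors, lies in the space of no block. Fix a regular point $p_0$ and a set $S$ such that $(h_j(p_0))_{j\in S}$ is a basis of $H(p_0)$. Let $E=w^\perp$, and let $P$ be the orthogonal projection onto $E$.

*Step 1: the vectors $(Ph_j(p))_{j\in S}$ are independent for some $p\in E$.* Otherwise, take a minimal $T\subseteq S$ such that $(Ph_j(q))_{j\in T}$ is dependent for all $q\in E$. Since $E$ contains a strictly positive vector, no function $q\mapsto m_j\cdot q$ vanishes identically on $E$. By avoiding the zeros of finitely many nonzero polynomials, we find a point of $E$ at which these functions are nonzero and all proper subfamilies are independent.

For $q\in E$, the vector $Ph_j(q)$ is the $h$-vector of the pair $(Pa_j,Pb_j)$. Lemma 5 therefore gives $\dim PV_T\le|T|$.

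On the other hand, $V_T$ contains the $|T|$ independent vectors $h_j(p_0)$, which are orthogonal to $p_0$. It also contains a mass vector, which is not. Hence $\dim V_T\ge|T|+1$. Since $\ker P=\mathbb Rw$, we conclude that
$$w\in V_T\qquad\text{and}\qquad\dim V_T=|T|+1 .$$
The second statement shows that the $h_j(p_0)$, $j\in T$, span $V_T\cap p_0^\perp$. This space contains $h_{ij}(p_0)$ for all $i,j\in T$, so $T$ lies in one block $C$. Then $w\in V_C$, a contradiction.

*Step 2: local coordinates at the boundary.* The points of $\Delta^\circ$ at which $s$ and $t$ are the only optimal essential predictions generate a nonempty open cone in $E$. A nonzero polynomial cannot vanish on this cone, so the independence in Step 1 holds at such a point $p$.

The vectors $h_j(p)$, $j\in S$, and $w$ are then independent. They are orthogonal to $p$ and $e$ is not, so they remain independent when $e$ is added. By the inverse function theorem, the functions $\eta_j(q)$, $j\in S$, and $w\cdot q$ are part of a smooth coordinate system that maps a neighborhood $U\subseteq\Delta^\circ$ of $p$ onto an open box. Shrink the box so that, throughout $U$, the vectors $(h_j(q))_{j\in S}$ are independent and no essential prediction other than $s,t$ is optimal.

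*Step 3: two distributions that the code cannot distinguish.* By Fubini's theorem, some segment of the box in the direction of the coordinate $w\cdot q$ consists almost entirely of points where calibration holds. Choose such points $q,q'$ on it with $w\cdot q<0<w\cdot q'$. They are interior to $Q_s$ and $Q_t$, so their unique optimal predictions are $s$ and $t$.

For every column $j$,
$$h_j(q)\cdot q'=(m_j\cdot q)(m_j\cdot q')\big(\eta_j(q')-\eta_j(q)\big).$$
This vanishes for $j\in S$. The vectors $(h_j(q))_{j\in S}$ span $H(q)$, because $\dim H(q)\le\dim H(p_0)=|S|$. Thus $\eta_j(q)=\eta_j(q')$ for all $j\in[d]$.

By (1), a sequence that minimizes each binary risk is minimizing at both $q$ and $q'$. It must eventually be decoded both to $s$ and to $t$, which is impossible. No property of the binary surrogates was used.

*Sufficiency.* For each block $C$, fix $i\in C$. By Lemma 6, we can also fix $S_C\subseteq C$ such that $(h_j(p))_{j\in S_C}$ is a basis of $V_C\cap p^\perp$ at every regular $p$. Assign each $w\in\mathcal W$ to a block with $w\in V_C$. Given $u$, consider the vectors
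$$m_i\qquad\text{and}\qquad a_j-\lambda^{-1}(u_j)\,m_j\quad(j\in S_C).$$
If they form a basis of $V_C$, let $\hat w$ be the coefficient of $m_i$ in the expansion of $w$. Otherwise let $\hat w=0$. Apply the graph decoder.

Take a minimizing sequence at a regular point $p$. By Lemma 1, the displayed vectors converge to the basis formed by $m_i$ and the $h_j(p)/(m_j\cdot p)$. Taking inner products with $p$ shows that $\hat w\to(w\cdot p)/(m_i\cdot p)$. Hence Lemma 3 eventually applies with $\varepsilon=0$. ∎

For binary and probabilistic codes the exceptional null set disappears.

**Corollary 8** *A binary or probabilistic code $\mathbf M$, used with a strictly proper composite surrogate, is calibrated if and only if $\ell_s-\ell_t$ lies in the column space of $[\mathbf M,e]$ for all essential $s,t$. If this condition fails, no binary surrogates make the code almost calibrated.*

**Proof** All mass vectors equal $e$, so there is one block, and its space is the column space of $[\mathbf M,e]$. Since $G$ is connected, the differences in the statement have the same span as $\mathcal W$. Apply Theorems 4 and 7. ∎

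For ternary codes the null set matters. The columns $(1,-1,0)^\top$ and $(0,1,-1)^\top$ form one block with space $\mathbb R^3$. However, $u=(\lambda(1),\lambda(0))$ is a minimizer at both $e_1$ and $e_3$, so this code is not calibrated for the 0-1 loss. Such failures are hard to detect in general, as we prove in Appendix C.

**Theorem 9** *Fix a strictly proper composite surrogate. It is coNP-hard to decide whether a given ternary code is calibrated for the 0-1 loss.*

## 4. Optimal Output Codes for General Multiclass Losses

Although almost calibration is weaker than calibration for an individual code, the two notions lead to the same optimal length. We now compute it.

Call a nonempty set $B\subseteq\mathcal W$ *positive* if $\operatorname{span}B$ has a spanning set of nonnegative vectors. Define
$$c(B)=\begin{cases}\dim\operatorname{span}B-1&\text{if $B$ is positive},\\ \dim\operatorname{span}B&\text{otherwise},\end{cases}$$
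and
$$d^*(\mathbf L)=\min_{\text{partitions }\Pi\text{ of }\mathcal W}\ \sum_{B\in\Pi}c(B).$$

Positivity has a simple test. Let $Y_B$ be the set of labels on which some vector of $B$ is nonzero. Then $B$ is positive exactly when its span contains a vector that is strictly positive on $Y_B$. By Gordan's theorem of the alternative,
$$B\text{ is positive}\iff\text{no distribution supported in $Y_B$ is orthogonal to all of $B$.}\tag{3}$$

**Theorem 10** *Let $\mathbf L$ be any loss matrix.*

*(a) There is a code of length $d^*(\mathbf L)$ that is calibrated with every strictly proper composite surrogate. It satisfies the regret bound (2) when the surrogate is strongly proper.*

*(b) No shorter code is calibrated, or even almost calibrated, for any choice of binary surrogates and decoder.*

**Proof** (a) Take an optimal partition. For each part $B$, let $V=\operatorname{span}B$ if $B$ is positive, and $V=\operatorname{span}B+\mathbb Re$ otherwise. A subspace containing $e$ is spanned by nonnegative vectors. So in both cases $V$ is spanned by nonnegative vectors and has dimension $c(B)+1$. It contains a vector with entries of both signs, so $c(B)\ge1$.

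Summing a nonnegative basis of $V$ and rescaling gives $m\in V$ with $0\le m\le e$, such that every vector of $V$ vanishes wherever $m$ does. Extend $m$ to a basis $m,v_1,\dots,v_{c(B)}$ of $V$, and scale each $v_l$ so that $-m\le v_l\le m$. Include in the code the columns
$$(a_l,b_l)=\Big(\frac{m+v_l}2,\ \frac{m-v_l}2\Big),\qquad l=1,\dots,c(B).$$
They have the common mass vector $m$, and $m,a_1,\dots,a_{c(B)}$ span $V\supseteq B$. The resulting code has length $d^*(\mathbf L)$ and satisfies the hypothesis of Theorem 4.

(b) Consider an almost calibrated code of length $d$. By Theorem 7, we can assign each $w\in\mathcal W$ to a block $C$ with $w\in V_C$. Let $B_C$ be the set assigned to $C$. The nonempty sets $B_C$ partition $\mathcal W$.

If $\operatorname{span}B_C=V_C$, then $B_C$ is positive and $c(B_C)=\dim V_C-1$. Otherwise, $c(B_C)\le\dim\operatorname{span}B_C\le\dim V_C-1$. Lemma 6 now gives
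$$d^*(\mathbf L)\le\sum_C(\dim V_C-1)\le d .\qquad\blacksquare$$

The following corollary compares this value with the rank bound.

**Corollary 11** *Let $r=\dim\operatorname{span}\mathcal W$, the affine dimension of the essential columns. The shortest calibrated probabilistic code has length $d_{\rm pr}=\dim(\operatorname{span}\mathcal W+\mathbb Re)-1$, and*
$$\lceil r/2\rceil\le d^*(\mathbf L)\le d_{\rm pr}\le r\le\operatorname{rank}(\mathbf L).$$
*If $\mathcal W$ is linearly independent, then $d^*(\mathbf L)=r-\nu$, where $\nu$ is the largest number of pairwise disjoint positive subsets of $\mathcal W$.*

**Proof** Corollary 8 gives the lower bound for probabilistic codes. The construction above, with $V=\operatorname{span}\mathcal W+\mathbb Re$ and $m=e$, attains it. Theorem 10(b) then gives $d^*\le d_{\rm pr}$. A positive set spans at least two dimensions, so $c(B)\ge\frac12\dim\operatorname{span}B$ for every $B$, and hence $d^*\ge r/2$. The remaining statements follow from the definitions. ∎

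For the 0-1 loss, every boundary vector is orthogonal to the uniform distribution. No set is positive, and $d^*=n-1$. The next examples show that the lower end of the range is also attained.

**Example 1 (Classification with Abstention)** Let $n\ge3$ and $\ell_t=e-e_t$ for $t\in[n]$. Add a prediction $\bot$ with $\ell_\bot=\alpha e$, where $0<\alpha\le1/2$. Up to sign, the boundary vectors are $w_t=e_t-(1-\alpha)e$ for $t\in[n]$. They are independent and have full support, so $r=n$ and $d_{\rm pr}=n-1$. By (3), a set of $i$ of them is positive exactly when $i(1-\alpha)>1$. Therefore
$$d^*(\mathbf L)=\begin{cases}\lceil n/2\rceil&\text{if }\alpha<1/2,\\ \lceil2n/3\rceil&\text{if }\alpha=1/2.\end{cases}$$

For $\alpha<1/2$ an optimal code is easy to describe. Pair up the classes, using a one-vs-all column for any class left over, and put $\omega=(1-2\alpha)/(2-2\alpha)$. In the problem for the pair $\{s,t\}$, class $s$ is positive with weight $\omega$ and class $t$ is negative with weight $\omega$. Every other class receives each label with weight $1/2$. Then
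$$a-(1-\alpha)m=\omega w_s,\qquad b-(1-\alpha)m=\omega w_t .$$
So this one problem decides both whether $p_s>1-\alpha$ and whether $p_t>1-\alpha$.

**Example 2 (Hierarchical and Ordinal Classification)** Let labels and predictions be the $n$ nodes of a tree, with graph distance as the loss. Then $G$ is the tree itself. The boundary vector of an edge equals $+1$ on one side of it and $-1$ on the other, and these $n-1$ vectors are independent.

A set of edges lying on a common path is not positive, as we see by putting probability $1/2$ on each end of the path. Any other set contains three edges that cut off disjoint subtrees. These subtrees cannot each have probability $1/2$, so the set is positive. Hence $d^*=n-1-\nu$, where $\nu$ is the largest number of disjoint triples of edges, none of which lies on a path. A star needs $\lceil2(n-1)/3\rceil$ binary problems. A path, which is ordinal regression with the absolute loss, needs all $n-1$.

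**Example 3 (Ternary versus Probabilistic Codes)** The saving can occur with an ordinary ternary code. Take labels $(i,\pm)$ for $i\in[N]$ and predictions $t\in\{+,-,\bot\}^N$. On label $(i,\sigma)$, charge $0$ if $t_i=\sigma$, charge $\alpha\in(0,1/2)$ if $t_i=\bot$, and charge $1$ otherwise. Each $i$ contributes two boundary vectors, which span its two coordinates. So $r=2N$ and $d_{\rm pr}=2N-1$. The ternary code that compares $(i,+)$ with $(i,-)$ satisfies Theorem 4 and has the optimal length $N$.

In the other direction, let $k=2$, and let $\ell_1-\ell_2$ have entries of both signs that are linearly independent over $\mathbb Q$. Then $d_{\rm pr}=1$. The block spaces of a ternary code are spanned by rational vectors, and the only such space containing $\ell_1-\ell_2$ is $\mathbb R^n$. By Theorem 7 and Lemma 6, a calibrated ternary code needs $n-1$ columns.

The minimum over partitions cannot in general be replaced by a rank computation, unless $\mathrm P=\mathrm{NP}$. The proof is in Appendix D.

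**Theorem 12** *Computing $d^*(\mathbf L)$ from a rational loss matrix $\mathbf L$ is NP-hard.*

## 5. Conclusion and Future Directions

The number of binary problems needed for a consistent output code is determined by the decision boundaries of the loss. A group of boundaries costs its rank, less one if its span is generated by nonnegative vectors, and the best grouping gives the exact optimum. Class-dependent weights can thus halve the affine dimension bound, and no choice of binary surrogates or decoding can do better.

Several questions remain. We have not optimized the constant in (2), and it would be useful to know how it trades off against length. Corollary 11 approximates $d^*$ within a factor of two, and we do not know whether a better factor is achievable efficiently. Finally, our lower bound does not cover reductions in which later binary problems depend on the solutions of earlier ones.

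## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1** Uniqueness of the minimizer implies that $R(\theta,\lambda(\theta))$ is finite for every $\theta$. Let $\eta<\theta<\theta'\le1$. We claim that
$$R(\eta,\lambda(\theta'))\ge R(\eta,\lambda(\theta)).$$
This is clear if $\phi_{-1}(\lambda(\theta'))=\infty$. Otherwise, $x\mapsto R(x,\lambda(\theta'))-R(x,\lambda(\theta))$ is a finite affine function. It is positive at $\theta$ and negative at $\theta'$, so it is positive at $\eta$.

Thus every $v$ with $\lambda^{-1}(v)\ge\theta$ has excess risk at least $R(\eta,\lambda(\theta))-R(\eta,\lambda(\eta))>0$. The argument for $\theta<\eta$ is symmetric. ∎

**Proof of Lemma 2** We first show that for essential $t$,
$$Q_t=\{p\in\Delta:\ (\ell_t-\ell_s)\cdot p\le0\text{ for all neighbors $s$ of $t$}\}.\tag{4}$$
The inclusion from left to right is clear. For the other, let $p\in\Delta\setminus Q_t$.

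No three essential columns are collinear, since the middle one would never be uniquely optimal. So for any three essential predictions, the vectors at which their risks agree form a subspace $Z$ of dimension $n-2$. Choose $q$ in the interior of $Q_t$ and outside all the proper subspaces $Z+\mathbb Rp$.

Let $z$ be the last point of $Q_t$ on the segment from $q$ to $p$. Then $z\ne p$, so $z$ lies in $\Delta^\circ$ and in none of the subspaces $Z$. The other essential regions are closed and cover the rest of the segment, so some essential $s\ne t$ is optimal at $z$. No third one is, and hence $s$ is a neighbor of $t$. The linear function given by $\ell_t-\ell_s$ is negative at $q$ and zero at $z$, so it is positive at $p$. This proves (4).

Now take $p$ interior to an essential region $Q_s$. By (4), every vertex other than $s$ has a neighbor of strictly smaller risk at $p$. So every vertex is joined to $s$ by a path, and $G$ is connected.

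Finally, for essential $t$ and any $t'\in[k]$, the linear function given by $\ell_t-\ell_{t'}$ is nonpositive on the cone over (4). Farkas' lemma gives coefficients $\mu_s\ge0$ with
$$\ell_t-\ell_{t'}\le\sum_{\text{neighbors }s\text{ of }t}\mu_s(\ell_t-\ell_s).$$
Fix such coefficients for each pair $(t,t')$, and let $K$ be the largest of the sums $\sum_s\mu_s$. ∎

## Appendix B. Proofs of Lemmas 5 and 6

**Proof of Lemma 5** Write $h_j=h_j(p)$, $g_j=g_j(p)$ and $H=\operatorname{span}\{h_j:j\in T\}$. By minimal dependence, the relations $\sum_jc_jh_j=0$ are the multiples of one unit vector $c$, all of whose entries are nonzero.

Fix $v\in E$. For $\varepsilon>0$, choose a unit relation $c(\varepsilon)$ among the vectors $h_j(p+\varepsilon v)=h_j+\varepsilon h_j(v)$. Then
$$\sum_jc_j(\varepsilon)h_j(v)=-\varepsilon^{-1}\sum_jc_j(\varepsilon)h_j\in H .$$
Along a subsequence with $\varepsilon\to0$, the vector $c(\varepsilon)$ converges to a unit relation among the $h_j$, that is, to $\pm c$. Hence $\sum_jc_jh_j(v)\in H$.

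Direct substitution gives $h_j(v)=(g_j\cdot v)h_j-(h_j\cdot v)g_j$. Therefore
$$\sum_jc_j(h_j\cdot v)\,g_j\in H\qquad\text{for all }v\in E.$$
As $v$ ranges over $E$, the vector $(h_j\cdot v)_{j\in T}$ ranges over $c^\perp$. Since no $c_j$ is zero, $(c_j\,h_j\cdot v)_{j\in T}$ ranges over all vectors whose entries sum to zero. Thus $g_i-g_j\in H$ for all $i,j\in T$.

Finally, $h_j$ and $g_j$ span the same space as $a_j$ and $b_j$. So $V_T=H+\mathbb Rg_i$ for any $i\in T$, and this has dimension at most $(|T|-1)+1$. ∎

**Proof of Lemma 6** All vectors are evaluated at the regular point $p$. For a block $C$, let $\mathcal F_C$ be the family consisting of the $h_j$ with $j\in C$ and the $h_{ij}$ with $i,j\in C$. Its members lie in both $H(p)$ and $V_C\cap p^\perp$. Together with any one $g_i$, $i\in C$, they span $V_C$. Since $g_i\cdot p=1$, it follows that $\mathcal F_C$ spans $V_C\cap p^\perp$. Hence
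$$H(p)=\sum_C(V_C\cap p^\perp).$$

We show that this sum is direct. The vector $h_{ij}$ is the $h$-vector of the pair $(m_i,m_j)$, and the $g$-vector of that pair is a convex combination of $g_i$ and $g_j$. So the $g$-vectors of the members of $\mathcal F_C$ all lie in one coset of $H(p)$. By the definition of blocks, different blocks give different cosets.

By regularity, a minimally dependent subfamily of $\bigcup_C\mathcal F_C$ is dependent at every point of $\mathbb R^n$. Lemma 5 shows that its $g$-vectors lie in one coset of $H(p)$, so it is contained in a single $\mathcal F_C$. Bases chosen from the separate families therefore have an independent union, and the sum is direct.

The dimension formula follows, since $\dim(V_C\cap p^\perp)=\dim V_C-1$. Also, the $h_j$ alone span $H(p)$, and each lies in the summand of its own block. So those with $j\in C$ span that summand. ∎

## Appendix C. Proof of Theorem 9

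**Proof** We reduce from Exact Cover, which is NP-complete (Karp, 1972): given subsets $S_1,\dots,S_N$ of a finite set $\Omega$, decide whether some of them partition $\Omega$.

Use labels $\sigma$, $\tau$, and $x_i,x_i',y_i,y_i'$ for $i\in[N]$. For each of the sets
$$\{x_i,y_i,\tau\},\quad\{x_i',y_i,\tau\},\quad\{y_i,y_i'\}\quad(i\in[N]),\qquad\{\tau\}\cup\{x_i:o\in S_i\}\quad(o\in\Omega),$$
include a column equal to $+1$ on the set and $-1$ elsewhere. For each $i$, also include two *pair columns*, comparing $x_i$ with $y_i$ and $x_i'$ with $y_i'$, with zeros elsewhere.

A vector $c$ sums to zero on every listed set exactly when, writing $z=-c(\tau)$ and $\xi_i=c(x_i)$,
$$c(x_i')=\xi_i,\quad c(y_i)=z-\xi_i,\quad c(y_i')=\xi_i-z,\quad\sum_{i:\,o\in S_i}\xi_i=z\ \ (o\in\Omega).\tag{5}$$

*Suppose an exact cover exists.* Let $\xi$ be its indicator vector and $z=1$. Define $c$ by (5), choosing $c(\sigma)$ so that all entries sum to zero. Normalize the positive and negative parts of $c$ to obtain distributions $p$ and $q$.

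These give equal probability to each listed set. In each pair column exactly one of the two labels has $c\ne0$, so only one of $p,q$ gives that column positive mass. By (1), $p$ and $q$ have a common surrogate minimizer. Their supports are disjoint, so they have no common optimal prediction. The code is therefore not calibrated.

*Suppose no exact cover exists.* For $\eta\in[0,1]^d$ and $q\in\Delta$, put
$$\rho(\eta,q)=\sum_j|(a_j-\eta_jm_j)\cdot q| .$$
We claim that $\rho(\eta,p)=\rho(\eta,q)=0$ implies $p=q$. The vector $c=p-q$ satisfies (5) and sums to zero. A pair column $j$ on labels $x,y$ gives $(1-\eta_j)c(x)=\eta_jc(y)$, so $c(x)c(y)\ge0$. The two pair columns for $i$ thus force $\xi_i(z-\xi_i)=0$. If $z\ne0$, then $\xi/z$ indicates an exact cover. So $z=0$, and it follows that $c=0$.

Decode $u$ to a class $t$ minimizing $\min_{q\in Q_t}\rho(\lambda^{-1}(u),q)$, where $\lambda^{-1}$ acts coordinatewise. Along a minimizing sequence at $p$, Lemma 1 gives $\rho(\lambda^{-1}(u),p)\to0$. If a class $t$ is returned infinitely often, compactness gives some $\eta$ and some $q\in Q_t$ with $\rho(\eta,p)=\rho(\eta,q)=0$. Then $p=q\in Q_t$. Hence the code is calibrated. ∎

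## Appendix D. Proof of Theorem 12

**Proof** It is NP-hard to decide whether $N>D$ given points $z_1,\dots,z_N\in\mathbb Q^D$ include $D+1$ affinely dependent points (Khachiyan, 1995). We may assume the points are distinct.

Choose a rational linear functional $f$ that takes distinct values on them. One is found in polynomial time among the functionals with coefficients $(1,x,\dots,x^{D-1})$, for integers $0\le x\le DN^2$. Order the points by $f$. For large enough $A$, the points
$$\tilde z_i=\big(f(z_i),\ z_i+Af(z_i)e\big)$$
increase coordinatewise. They have the same affine dependencies as the $z_i$.

Let $b=N-D$ and $z^*=\tilde z_N+e$. Define *red* and *blue* vectors, whose last blocks have length $b$, by
$$w_i=(1,-1,-3,\ \tilde z_i,\ 0)\quad(i\in[N]),$$
$$w_{N+j}=(3,1,-1,\ z^*,\ e+e_1+\dots+e_j)\quad(j\in[b]).$$
Put $\ell_t=A'e+\sum_{i\le t}w_i$ for $0\le t\le N+b$, with $A'$ large enough to make the loss nonnegative. For $p\in\Delta^\circ$, the numbers $w_i\cdot p$ increase strictly with $i$, and each $w_i$ is orthogonal to some such $p$. So the boundary vectors are exactly the $w_i$, up to sign.

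The red vectors are orthogonal to $e_1+e_2$, and the blue vectors to $e_2+e_3$. Any blue vector minus any red vector is strictly positive. By (3), a set is therefore positive exactly when it contains both colors. The blue vectors are independent modulo the red ones, and linear dependence of red vectors is affine dependence of the corresponding points. Thus a partition with $\nu\le b$ parts containing both colors has cost
$$\sum_{B}\operatorname{rank}(\text{red vectors of }B)+b-\nu .$$

Suppose some $D+1$ points are affinely dependent. Put their red vectors in one part and the other $b-1$ red vectors in separate parts, and add one blue vector to each part. The cost is at most $D+b-1=N-1$.

Suppose instead that every $D+1$ points are affinely independent. If each part has at most $D+1$ red vectors, the cost is $N+b-\nu\ge N$. Otherwise one part has red rank $D+1$, and at least $\nu-1$ other parts contain a red vector. The cost is then at least $(D+1)+(\nu-1)+b-\nu=N$.

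Hence $d^*(\mathbf L)\le N-1$ exactly when some $D+1$ of the points are affinely dependent. ∎
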